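\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}

\title[A Short Proof of Full Identifiability]{A Short Proof of Full Identifiability of Level-1 Phylogenetic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A phylogenetic network with a model of nucleotide substitution gives a probability distribution on the patterns seen at its leaves. A theorem of Brits, Holtgrefe, van Iersel and Martin states that, under the Jukes-Cantor (JC) and Kimura (K2P, K3P) models, this distribution determines a level-1 semi-directed network up to the orientation of its triangles, whenever all non-trivial edge eigenvalues and all mixing parameters lie in $(0,1)$. We give a short proof that treats the three models at once. It rests on one test, namely whether the Fourier transform of a three-leaf marginal is a product of functions of one variable. It needs neither a list of four-leaf networks nor a theorem on reconstruction from such networks. We also give a short proof of the second result of the same authors, which separates trees from networks of any level under JC.
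\end{abstract}

\maketitle

\section{Introduction}

Hybridization, recombination and gene transfer cause lineages to merge, and histories that contain such events are represented by phylogenetic networks. A Markov model of substitution on a network assigns a probability to each \emph{leaf-pattern}, that is, to each possible column of a sequence alignment. To infer the network from an alignment, one needs to know that different networks give different probabilities.

For level-1 networks under the JC, K2P and K3P models, this question was first studied for generic parameters \cite{GL,GIJ,HS}, and generic results are now available for other equivariant models \cite{CFG}. Englander et al.\ \cite{EFG} found inequalities that separate certain JC and K2P networks at every point of a natural parameter set $\Theta_0$. Building on these, Brits, Holtgrefe, van Iersel and Martin obtained \emph{full} identifiability \cite[Theorem~4.9]{BHIM}: under each of the three models, two level-1 semi-directed networks that share even one distribution on $\Theta_0$ differ at most in the placement of reticulations in triangles. Currie et al.\ \cite{CEE} showed that the JC models of differently oriented triangles overlap, although they are not equal, so this exception is necessary.

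The proof in \cite{BHIM} separates the three-leaf tree from the triangle by a different argument for each model; for K3P it analyses the common zeros of four invariants. It then goes through the four-leaf networks (\emph{quarnets}) by type, using the displayed-quartet theorem of \cite{EFG} for JC and K2P and further invariants for K3P. Finally, it passes to any number of leaves through a restriction theorem for models and the theorem of Frohn et al.\ \cite{FHI} on reconstructing level-1 networks from quarnets.

In Section~\ref{sec:level1} we prove the same statement (Theorem~\ref{thm:main}) directly, for all three models together. We show that a triple of leaves meets at a reticulation exactly when its Fourier coordinates fail to factor. This test finds the triangles and the reticulation vertices. With an averaging argument it also finds the cut edges. A comparison of two-leaf coordinates then gives the order of each cycle. The only results we quote are the Fourier parameterization and the fact that a tree is determined by its splits. The argument also covers an orientation of triangles that the K3P computation in \cite{BHIM} leaves out (Remark~\ref{rem:orientation}).

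In Section~\ref{sec:trees}, which is independent of Section~\ref{sec:level1}, we reprove the tree-network distinguishability result \cite[Corollary~5.7]{BHIM} for JC (Theorem~\ref{thm:trees}). Our induction runs over triples of vertices in one fixed network, so that no 2-sub-blobs have to be suppressed and no structure theory of blobs is required.

Several ingredients come from earlier work. Detecting a reticulation from three leaves is the idea of the trinet inequality of \cite{EFG}, and Lemma~\ref{lem:triple} is a uniform version of that inequality and of \cite[Lemmas~4.1 and~4.2]{BHIM}. From \cite{BHIM} we take the use of triples to recognize a longer cycle and locate its reticulation, the four-point binomial that ends the proof of Lemma~\ref{lem:cross}, and the convexity step in Lemma~\ref{lem:ineq}. That the splits of a network can be read from sets of four leaves is known from \cite{FHI,HIJ}; we prove the little we need. The inequalities in Lemma~\ref{lem:order} are a multiplicative form of Kalmanson's conditions \cite{Kal}, and Xu and An\'e \cite{XA} have used a different pairwise quantity, the average distance, to identify cycles.

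\section{Preliminaries}\label{sec:prelim}

This section fixes the terminology for networks and recalls the Fourier form of the models.

\subsection{Phylogenetic Networks}

Let $\cX$ be a set of at least three taxa. A \emph{rooted phylogenetic network} on $\cX$ is a directed acyclic graph without parallel edges whose vertices have (indegree, outdegree) equal to $(0,2)$ for a single \emph{root}, $(1,2)$ for \emph{tree vertices}, $(2,1)$ for \emph{reticulations}, and $(1,0)$ for \emph{leaves}. The leaves are the elements of $\cX$, and no vertex except the root may lie on every root-to-leaf path. Edges entering a reticulation are \emph{reticulation edges}. Forgetting the directions of all other edges and suppressing the root gives a \emph{semi-directed network}, which we require to have no parallel edges.\footnote{In \cite{BHIM}, parallel edges created in this way are merged, and the resulting vertices of degree two are suppressed. This yields the same class: parallel edges arise only if the root lies in a triangle, and the operation amounts to contracting that triangle to a new root.}

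Each side of a cut edge contains a leaf, and the resulting bipartition of $\cX$ is a \emph{split} of the network. The components left after deleting all cut edges are the \emph{blobs}, and a blob is \emph{trivial} if it is a single vertex. The \emph{branches} of a blob $B$ are the components left after deleting $B$. Each branch is joined to $B$ by one cut edge, and its leaves are said to \emph{attach} at the end of that edge in $B$. A \emph{$k$-blob} is a blob with $k$ branches. Contracting all blobs gives a tree, so any three leaves lie in three different branches of a unique blob, their \emph{central blob}.

A semi-directed network is \emph{level-1} if each blob has at most one reticulation. Each non-trivial blob is then a cycle of length at least three, with one reticulation and with one branch at each vertex. In this case the contracted tree, called the \emph{tree-of-blobs}, has no vertex of degree two. We use the standard fact that two trees with leaf set $\cX$, no vertices of degree two and the same splits are isomorphic by a map fixing $\cX$ \cite[Theorem~3.1.4]{SeSt}.

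\subsection{Group-based Models}

Identify the nucleotides with the elements of $G=\mathbb{Z}/2\mathbb{Z}\times\mathbb{Z}/2\mathbb{Z}$. In the K3P model the root distribution is uniform, and the probability that $x$ changes to $y$ along an edge $e$ depends only on $e$ and $x+y$. The transition matrix of $e$ has eigenvalues $a_e(x)$, $x\in G$, with $a_e(0)=1$. The K2P and JC models are the submodels in which two specified eigenvalues, respectively all three, among those with $x\ne0$ are equal.

Each reticulation has a mixing parameter $\delta$. Independently of the other reticulations, it keeps one of its two incoming edges, with probabilities $\delta$ and $1-\delta$, and the other edge is deleted. What remains is a random spanning tree $\cT$, which we do not prune or simplify. The leaf-pattern distribution of the network is the expectation of that of $\cT$. As in \cite{BHIM}, $\Theta_0$ is the set of parameters with
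\[
0<a_e(x)<1\quad\text{for all $e$ and all }x\ne0,\qquad 0<\delta<1\quad\text{at every reticulation},
\]
and the \emph{model} $\cM$ of a network is the set of distributions obtained from $\Theta_0$. All parameters below lie in $\Theta_0$.

For any vertices $v_1,\dots,v_k$, possibly internal or repeated, and labels $x_1,\dots,x_k\in G$ with sum $0$, define
\begin{equation}\label{eq:q}
q_{v_1\cdots v_k}(x_1,\dots,x_k)=\mathbb{E}\prod_{e\in E(\cT)}a_e(x_e),\qquad w_{uv}(x)=q_{uv}(x,x),
\end{equation}
where $x_e$ is the sum of the labels $x_i$ of those $v_i$ that lie on one side of $e$ in $\cT$. Both sides give the same sum. These numbers lie in $(0,1]$, and $w_{uv}(x)<1$ if $u\ne v$ and $x\ne0$.

When $v_1,\dots,v_k$ are all the leaves, the values of $q$ are the non-zero coordinates of the discrete Fourier transform of the leaf-pattern distribution \cite{ES,StSu}. A vertex labelled $0$ can be omitted from \eqref{eq:q}. Hence the distribution determines $q_{v_1\cdots v_k}$ for every list of distinct leaves.

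\section{Factorization at Cut Edges}

The following familiar factorization (compare \cite{StSu,CHM}) lets us compute inside a single blob. It holds for networks of any level.

\begin{lemma}\label{lem:cut}
Let $e=st$ be a cut edge, and let $\mathbf u$ and $\mathbf v$ be lists of vertices on the sides of $s$ and $t$ respectively. If their labels $\mathbf x$ and $\mathbf y$ each have sum $z$, then
\begin{equation}\label{eq:cut}
q_{\mathbf u\mathbf v}(\mathbf x,\mathbf y)=q_{\mathbf us}(\mathbf x,z)\,a_e(z)\,q_{\mathbf vt}(\mathbf y,z).
\end{equation}
In particular, for a single vertex $v$ on the side of $t$,
\begin{equation}\label{eq:one}
q_{\mathbf uv}(\mathbf x,z)=q_{\mathbf us}(\mathbf x,z)\,w_{sv}(z).
\end{equation}
If leaves $1,\dots,k$ lie in different branches of a blob and attach at $v_1,\dots,v_k$, then
\begin{equation}\label{eq:blob}
q_{1\cdots k}(x_1,\dots,x_k)=q_{v_1\cdots v_k}(x_1,\dots,x_k)\prod_{i=1}^k w_{iv_i}(x_i).
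\end{equation}
\end{lemma}

\begin{proof}
The two edges entering a reticulation lie on a common cycle. So $e$ always belongs to $\cT$, and the parts of $\cT$ on its two sides are independent. This gives \eqref{eq:cut}. Taking $\mathbf u=s$ and $\mathbf v=v$ gives $w_{sv}=a_e w_{vt}$, and \eqref{eq:one} follows. Applying \eqref{eq:one} to each leaf in turn gives \eqref{eq:blob}.
\end{proof}

\section{Full Identifiability at Level 1}\label{sec:level1}

All networks in this section are level-1 semi-directed networks on $\cX$. We work with K3P, which contains the other two models.

\subsection{Three Leaves}

Call a triple of leaves \emph{reticulate} if its central blob is a cycle and one of the three leaves attaches at the reticulation of that cycle. Call a function on $\{(x,y,z)\in G^3: x+y+z=0\}$ \emph{separable} if it has the form $\alpha(x)\beta(y)\gamma(z)$ with $\alpha,\beta,\gamma$ positive.

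\begin{lemma}\label{lem:triple}
A triple of leaves $i,j,k$ is reticulate if and only if $q_{ijk}$ is not separable. If it is not reticulate, then its central blob has a vertex $m$ such that
\begin{equation}\label{eq:star}
q_{ijk}(x,y,z)=w_{im}(x)\,w_{jm}(y)\,w_{km}(z).
\end{equation}
\end{lemma}

\begin{proof}
Deleting the reticulation from a cycle leaves a path that lies in every $\cT$. If the triple is not reticulate, its three attachment vertices either coincide or lie on such a path. Let $m$ be the middle one. Then \eqref{eq:star} follows from \eqref{eq:blob} and \eqref{eq:one}.

Now let the leaves attach to a cycle at $u$, $v$ and the reticulation $r$. By \eqref{eq:blob}, it suffices to show that $F=q_{uvr}$ is not separable. Put $f=w_{uv}$. In $\cT$ the three vertices lie on a path, in the order $r,u,v$ or $u,v,r$. Therefore
\begin{equation}\label{eq:cycle}
F(x,y,z)=\lambda(z)f(y)+\mu(z)f(x),
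\end{equation}
where $\lambda(z)>0$ is the probability of the first order times the product of the $a_e(z)$ from $r$ to $u$ in that case, and $\mu(z)>0$ is defined likewise for the second order and $v$. Since $F(x,x,0)=f(x)$, we get
\[
\frac{F(x,y,z)\,F(y,x,z)}{F(x,x,0)\,F(y,y,0)}
=\lambda(z)^2+\mu(z)^2+\lambda(z)\mu(z)\Bigl(\rho+\frac1\rho\Bigr),
\qquad \rho=\frac{f(x)}{f(y)}.
\]
If $F$ were separable, the left side would be $\gamma(z)^2/\gamma(0)^2$, so $\rho+1/\rho$ would depend only on $z$. Name the non-zero elements of $G$ so that $f(g_1)\le f(g_2)\le f(g_3)<1$. The pairs $(x,y)=(g_1,0)$ and $(x,y)=(g_2,g_3)$ both have $z=g_1$, and their values of $\rho$ satisfy
\[
f(g_1)<f(g_2)/f(g_3)\le1.
\]
This is a contradiction, because $\rho+1/\rho$ is strictly decreasing on $(0,1]$.
\end{proof}

\subsection{Four Leaves}

We first show that a distribution cannot come from two conflicting cut edges.

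\begin{lemma}\label{lem:cross}
Suppose that a cut edge of $\cN_1$ separates leaves $1,2$ from leaves $3,4$, and that a cut edge of $\cN_2$ separates $1,3$ from $2,4$. Then $\cN_1$ and $\cN_2$ have no distribution in common.
\end{lemma}

\begin{proof}
Suppose they have one, and write $q=q_{1234}$. Let $e=st$ be the cut edge of $\cN_1$, with $1,2$ on the side of $s$. In $\cN_1$, put $H(x,y)=q_{12s}(x,y,x+y)$ and $K(x,y)=q_{34t}(x,y,x+y)$. Applying \eqref{eq:cut} in both networks, we find positive functions $H',K'$ such that
\begin{equation}\label{eq:two}
q(x_1,x_2,x_3,x_4)=H(x_1,x_2)\,a_e(z)\,K(x_3,x_4)=H'(x_1,x_3)\,K'(x_2,x_4)
\end{equation}
whenever $z=x_1+x_2=x_3+x_4$. Fix $x_1,x_2$ and multiply over the four pairs $(x_3,x_4)$ with sum $z$. Each of $x_3$ and $x_4$ runs through $G$, so
\[
H(x_1,x_2)^4\cdot\prod_{g\in G}\bigl(a_e(z)K(g,g+z)\bigr)=\prod_{g\in G}H'(x_1,g)\cdot\prod_{g\in G}K'(x_2,g).
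\]
The three products depend only on $z$, $x_1$ and $x_2$ respectively. Hence $q_{123}(x_1,x_2,z)=H(x_1,x_2)w_{s3}(z)$ is separable. By Lemma~\ref{lem:triple} it has the form \eqref{eq:star}, with $m$ on the side of $s$ in $\cN_1$. As $w_{m3}=w_{ms}w_{s3}$ by \eqref{eq:one}, this gives
\[
H(x,y)=w_{1m}(x)\,w_{2m}(y)\,w_{ms}(x+y).
\]
Fix $g\ne0$. It follows that $H(g,0)H(0,g)\le H(g,g)$, and by symmetry the same holds for $K$. Since $a_e(g)<1$, the first factorization in \eqref{eq:two} yields
\begin{equation}\label{eq:fourpoint}
q(g,0,g,0)\,q(0,g,0,g)<q(g,g,g,g)\,q(0,0,0,0).
\end{equation}
By the second factorization, both sides equal $H'(g,g)H'(0,0)K'(g,g)K'(0,0)$, a contradiction.
\end{proof}

\begin{remark}\label{rem:orientation}
Inequality \eqref{eq:fourpoint} does not follow from the cut edge of $\cN_1$ alone. Let $t$ be adjacent to $3$ and $4$, and let $s$ be the reticulation of a triangle whose other vertices are adjacent to $1$ and $2$. Take $\delta=1/2$ and JC eigenvalues $3/4$ on the reticulation edges, $1/9$ on the third edge of the triangle and $4/5$ on $e$. The two sides of \eqref{eq:fourpoint} then have ratio $(4/5)^2(5/12)^2/(1/9)=1$. The K3P proof of \cite[Lemma~4.6]{BHIM} uses this binomial, and checks its sign only for triangles whose reticulation is adjacent to a leaf. The statement of that lemma is unaffected, as it follows from Theorem~\ref{thm:main}.
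\end{remark}

The next lemma reads the order of a cycle from pairs of leaves. We evaluate every $w$ at a fixed $g\neq0$ and omit the argument.

\begin{lemma}\label{lem:order}
Let leaves $h,i,j,k$ attach to a cycle $C$ at distinct vertices $r,u,m,v$ respectively, where $r$ is the reticulation and $m$ lies between $u$ and $v$ on the path $C-r$. Then
\[
w_{hj}w_{ik}<\min\{w_{hi}w_{jk},\;w_{hk}w_{ij}\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:blob}, replacing the leaves by their attachment vertices divides all three products by the same positive number. Put $\sigma=w_{um}$ and $\tau=w_{mv}$, and let $\lambda=\lambda(g)$ and $\mu=\mu(g)$ be as in \eqref{eq:cycle}. Then $w_{uv}=\sigma\tau$, $w_{ru}=\lambda+\mu\sigma\tau$ and $w_{rm}=\lambda\sigma+\mu\tau$, so
\[
w_{ru}w_{mv}-w_{rm}w_{uv}=\lambda\tau(1-\sigma^2)>0.
\]
The other inequality follows by exchanging $u$ and $v$.
\end{proof}

\subsection{Any Number of Leaves}

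The three lemmas now give the main theorem.

\begin{theorem}[{\cite[Theorem~4.9]{BHIM}}]\label{thm:main}
Let $\cN_1$ and $\cN_2$ be level-1 semi-directed networks on $\cX$, where $|\cX|\ge3$, with models $\cM_1$ and $\cM_2$ on $\Theta_0$ under JC, K2P or K3P. If $\cM_1\cap\cM_2\ne\emptyset$, then $\cN_1$ and $\cN_2$ are the same network, up to the choice of the reticulation in each triangle.
\end{theorem}

\begin{proof}
Fix parameters for the two networks that give the same distribution. By Lemma~\ref{lem:triple}, the networks have the same reticulate triples.

\emph{The splits agree.} Suppose that $A\,|\,B$ is a split of $\cN_1$ but not of $\cN_2$, so that $|A|,|B|\ge2$. In the tree-of-blobs of $\cN_2$, the subtrees spanned by $A$ and by $B$ meet, since otherwise an edge between them would induce $A\,|\,B$. So there are distinct $a,a'\in A$ and distinct $b,b'\in B$ such that the path from $a$ to $a'$ meets the path from $b$ to $b'$. A common edge of these paths would separate $a$ from $a'$ and $b$ from $b'$, contrary to Lemma~\ref{lem:cross}. Thus the paths leave a common vertex by four different edges, and the four leaves attach at different vertices of a cycle of $\cN_2$.

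If none of the four attaches at the reticulation of this cycle, take a leaf that does, and use it in place of $a$ or $b$ according as it lies in $A$ or $B$. By symmetry, we may now assume that $a$ attaches at the reticulation. In $\cN_2$, the triple $a,b,b'$ is then reticulate and the triple $a',b,b'$ is not. In $\cN_1$, however, a cut edge separates $a,a'$ from $b,b'$, so these two triples have the same central blob and the same attachment vertices. Either both are reticulate or neither is, a contradiction. Exchanging $\cN_1$ and $\cN_2$, we conclude that the networks have the same splits, and hence the same tree-of-blobs.

\emph{The blobs agree.} Fix a vertex of degree $d\ge3$ in this tree, and choose one leaf in each of its $d$ branches. In each network, the corresponding blob is the central blob of any three chosen leaves. If $d=3$, it is a triangle when the chosen triple is reticulate, and a single vertex otherwise.

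If $d\ge4$, the blob is a cycle in both networks. A triple of chosen leaves is reticulate exactly when it contains the chosen leaf $h$ that attaches at the reticulation. No other leaf lies in all these triples, so $h$ is the same in both networks. The other chosen leaves attach along the path obtained by deleting the reticulation. For any three of them, Lemma~\ref{lem:order} determines the middle one from the distribution. Their order along the path is therefore the same in both networks, up to reversal. So the two cycles carry the same branches in the same circular order, with the reticulation at the same branch.
\end{proof}

\section{Trees and Networks of Arbitrary Level}\label{sec:trees}

We now allow any level and restrict to JC, so that each edge has one eigenvalue $a_e\in(0,1)$ besides $1$. We restore the root by subdividing an edge $e$ and giving both halves the eigenvalue $\sqrt{a_e}$. This changes neither the distribution nor the existence of a non-trivial $k$-blob with $k\ge3$. Order the vertices so that parents precede their children. We regard each vertex as lying below itself.

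Write $w_{uv}=q_{uv}(g_1,g_1)$ and $w_{uvt}=q_{uvt}(g_1,g_2,g_3)$, where $g_1,g_2,g_3$ are the non-zero elements of $G$. Each is the expected product of the $a_e$ over the smallest subtree of $\cT$ containing the listed vertices.

\subsection{The Trinet Inequality and Its Equality Case}

We will use the following observation twice.

\begin{lemma}\label{lem:switch}
Fix a vertex $c$ and a set of vertices $Y$, and let $Y_\cT$ be the set of elements of $Y$ below $c$ in $\cT$. If no $Y_\cT$ is a proper subset of another, then $Y_\cT$ does not depend on $\cT$.
\end{lemma}

\begin{proof}
One can pass between any two of the trees $\cT$ by changing the parent of one reticulation at a time. Such a change moves the subtree below that reticulation. The set of vertices below $c$ gains this subtree, loses it, or stays the same. Consecutive sets $Y_\cT$ are thus nested, and so they are equal.
\end{proof}

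The \emph{median} of three vertices in a tree is the vertex common to the three paths between them. Call $m$ a \emph{centre} of $u,v,t$ if it is their median in every $\cT$ and
\[
w_{uv}=w_{um}w_{vm},\qquad w_{ut}=w_{um}w_{tm},\qquad w_{vt}=w_{vm}w_{tm}.
\]

\begin{lemma}\label{lem:ineq}
Any vertices $u,v,t$ satisfy $w_{uvt}^2\le w_{uv}w_{ut}w_{vt}$. If equality holds, then they have a centre.
\end{lemma}

\begin{proof}
We use induction on the position of the last of the three vertices. If two of them coincide, equality holds and the repeated vertex is a centre. Otherwise let $t$ be the last. For each parent $p$ of $t$, let $\lambda_p>0$ be $a_{pt}$ times the probability that $\cT$ contains the edge $pt$. The vertices preceding $t$ form a subtree of $\cT$ that is independent of the choice made at $t$. Hence
\begin{equation}\label{eq:rec}
w_{uvt}=\sum_p\lambda_pw_{uvp},\qquad w_{st}=\sum_p\lambda_pw_{sp}\quad\text{for every $s$ preceding $t$}.
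\end{equation}
The induction hypothesis and the Cauchy--Schwarz inequality give
\[
w_{uvt}\le\sqrt{w_{uv}}\,\sum_p\lambda_p\sqrt{w_{up}w_{vp}}\le\sqrt{w_{uv}w_{ut}w_{vt}}.
\]

Suppose that equality holds. Then each triple $u,v,p$ has a centre $m_p$, and the ratio $w_{up}/w_{vp}=w_{um_p}/w_{vm_p}$ does not depend on $p$. Neither does the product $w_{um_p}w_{vm_p}=w_{uv}$. So $w_{um_p}$ and $w_{vm_p}$ do not depend on $p$.

Assume that two parents give different centres $m$ and $m'$, with $m'$ preceding $m$. In every $\cT$, both lie on the path from $u$ to $v$, and $m$ is not the top vertex of this path. So exactly one of $u,v$ is below $m$. By Lemma~\ref{lem:switch} it is always the same one, say $u$. The path from $u$ to $m$ then avoids $m'$, so in every $\cT$ it is a proper part of the path from $u$ to $m'$. This gives $w_{um}>w_{um'}$, a contradiction.

Thus all $m_p$ equal one vertex $m$. In each $\cT$, the paths from $t$ to $u$ and to $v$ begin with the edge to the parent of $t$, so $m$ is the median of $u,v,t$. As $m$ precedes $t$, \eqref{eq:rec} gives $w_{ut}=\sum_p\lambda_pw_{um}w_{mp}=w_{um}w_{mt}$, and likewise for $v$. So $m$ is a centre.
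\end{proof}

\subsection{Detecting Non-trivial Blobs}

It remains to show that fixed medians leave no room for a non-trivial blob with three or more branches.

\begin{theorem}[{compare \cite[Corollary~5.7]{BHIM}}]\label{thm:trees}
Under JC, at every point of $\Theta_0$, a network satisfies $w_{ijk}^2=w_{ij}w_{ik}w_{jk}$ for all triples of leaves if and only if it has no non-trivial $k$-blob with $k\ge3$. In particular, a network that has such a blob and a network that has none have disjoint models.
\end{theorem}

\begin{proof}
If there is no such blob, then the central blob of every triple is a single vertex, and \eqref{eq:blob} gives the equalities.

Conversely, suppose that the equalities hold. By Lemma~\ref{lem:ineq}, the median of each triple of leaves is the same in every $\cT$. Let $B$ be a blob with at least three branches, and let $m$ be the median of three leaves from different branches. Then $m\in B$, and $m$ has degree three in every $\cT$, so it is a tree vertex. The components of $\cT-m$ divide $\cX$ into three non-empty classes. Two leaves are in different classes exactly when $m$ is the median of these two and some third leaf, so the partition does not depend on $\cT$.

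Let $c$ be a child of $m$. The leaves below $c$ in $\cT$ form one of the three classes, and by Lemma~\ref{lem:switch} it is always the same class. Let $D$ be the set of vertices below $c$ in the network. No edge leaves $D$. If an edge other than $mc$ entered $D$, it would extend to a directed path from the root to a leaf of $D$ avoiding $mc$. Every directed path lies in some $\cT$, so this leaf would be below $c$ in one tree and not in another, which is impossible. Hence $mc$ is a cut edge. This holds for both children of $m$, so $m$ lies on no cycle and $B=\{m\}$.
\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm:main} makes two computations on a cycle, in Lemmas~\ref{lem:triple} and~\ref{lem:order}, and neither depends on the length of the cycle or on the substitution model. Coordinates with four non-zero labels occur only in Lemma~\ref{lem:cross}. Once the tree-of-blobs is known, the three-leaf marginals therefore determine the rest of the network, up to the orientation of triangles. Of the conditions on the transition matrices, the proof uses only the bounds on their eigenvalues.

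Section~\ref{sec:trees} relies on the equality of the three non-trivial JC eigenvalues, which makes the same coefficients $\lambda_p$ appear in both recursions of \eqref{eq:rec}. We make no claim about networks of higher level under K2P or K3P.

\end{document}
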